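# ONE BIT OF COVARIATE INFORMATION SUFFICES FOR FIRST-ORDER OPTIMAL ALLOCATION IDENTIFICATION IN THE GAUSSIAN RKHS MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Baseline covariates can shorten an experiment that must identify the best capacity-constrained treatment allocation with error probability $\delta$. Recent work obtains this gain by learning how outcomes depend on individual covariates. We ask how much covariate information the gain requires when different parties hold the covariates and the outcomes. In the Gaussian RKHS model, with known covariate law and residual variances, one bit suffices. A single report of whether the sample is balanced attains the full-covariate first-order sample complexity as $\delta\downarrow0$, and no prognostic function is estimated. For general models satisfying an integrability and a compactness condition, we determine the exact first-order sample complexity with $o(\log(1/\delta))$ bits of interactive communication. We then study two nearly tied allocations with finitely many covariate values. Among natural exponential families, only the Gaussian and Poisson families, up to affine maps, always retain the full gain. If the covariate law is unknown, the entire gain can disappear in the small-gap limit, and $\Theta(\log(1/\delta))$ bits are then necessary and sufficient to recover it.

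## 1 INTRODUCTION

The covariates and outcomes of a randomized experiment are often stored separately. A registry may hold patient histories while a sponsor records responses and decides which groups should receive a scarce treatment. Regression adjustment joins these records. Before paying for that linkage, the sponsor would like to know how much of the resulting saving in sample size depends on it.

Two literatures bear on this problem. The first concerns fixed-confidence identification (Garivier & Kaufmann, 2016), where covariates can reduce sample complexity (Kato & Ariu, 2026; Cho & Kallus, 2026). Our starting point is Anonymous (2026), who studies group-level allocations with Gaussian outcomes and prognostic functions in a reproducing kernel Hilbert space (RKHS). That paper shows that the full-covariate characteristic time $T_{\rm F}^*$ can be smaller than its covariate-free counterpart $T_{\rm C}^*$, and attains $T_{\rm F}^*$ by sequential kernel regression. Degenne & Serré (2026) determine optimal identification rates for general dominated models. In all of these works, a single learner sees each complete observation.

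The second literature concerns testing with limited communication (Ahlswede & Csiszár, 1986). On finite alphabets, under a positivity condition, the zero-rate error exponent is a Kullback-Leibler (KL) divergence minimized over couplings of two marginals. It is attained by one-bit typicality checks (Han, 1987; Shalaby & Papamarcou, 1992), and the latter paper also treats composite hypotheses. For simple hypotheses, the exponent is unchanged by interaction (Katz et al., 2016) or sequential stopping (Salehkalaibar & Tan, 2021). It is generally smaller than the centralized exponent, so one would expect separated records to require more samples. This raises the question:

> *How many bits must the holders of covariates and outcomes exchange to attain the full-covariate sample complexity?*

In the Gaussian RKHS model, the expected loss does not occur. The whole first-order value of the covariates lies in certifying that an observed difference in means was not caused by imbalance. This property depends on the modeling assumptions, and we quantify what happens without them.

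We make three **contributions**:

1. In the model of Anonymous (2026), we attain $T_{\rm F}^*$ with at most one bit from the covariate holder. When the prognostic classes are nontrivial, zero bits are strictly worse at every instance.
2. We show that the coupling divergence of zero-rate testing determines the sample complexity under sublinear communication, allowing adaptive designs, composite alternatives and continuous observations. The lower bound assumes an integrability condition, and the upper bound assumes a compact model.
3. For two nearly tied allocations and finite covariates, we classify the exponential families in which separation is free. We also compute the exact small-gap cost of separation for Gaussian outcomes with an unknown covariate law.

## 2 Problem Setup

**Allocations and designs.** We use the allocation problem of Anonymous (2026). A unit has covariates $X$ in a Polish space $\mathcal X$ and belongs to one of finitely many groups $m$, with known probabilities $p_m>0$. A cell $c=(m,a)$ pairs a group with one of finitely many treatments. A model $P\in\mathcal P$ specifies the law $P_c$ of $(X,Y)$ in each cell. Its marginals are $P_c^X$, which depends only on $m$, and $P_c^Y$, which has mean $\theta_c$.

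The target $z^*$ uniquely maximizes $z^\top\theta$ over a set $\mathcal Z$ of $J\ge2$ allocations, each satisfying $\sum_a z_{m,a}=p_m$. Put $d_z=z^*-z$ and $\Delta_z=d_z^\top\theta$. Treatment probabilities $q=(q_{m,a})$ lie in a compact convex set $\mathcal Q$, and $w_c=w_c(q)=p_mq_{m,a}$ is the probability of cell $c$. Cells that no design samples are assumed to enter no comparison and are discarded. By convexity, some $q^0\in\mathcal Q$ is positive on all remaining cells.

**Gaussian RKHS model.** Here the covariate law is known, and in cell $c$
$$Y=\theta_c+r_c(X)+\varepsilon,\qquad r_c=\langle v_c,\phi_c\rangle,\qquad \|v_c\|\le B_c,$$
with independent noise $\varepsilon\sim N(0,\sigma_c^2)$. The feature map $\phi_c$ takes values in a separable Hilbert space, is centered within its group, and satisfies $\|\phi_c\|\le\kappa_c$. Only $\theta_c\in\mathbb R$ and $v_c$ are unknown.

**Split experiment.** In round $t$, the cell $C_t$ is public, a *custodian* sees $X_t$, and an *analyst* sees $Y_t$. They share a random seed. After each round they alternate turns, sending a bit or passing, until both pass. The analyst may then stop and output $\hat z$.

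Let $\tau_\delta$ be the stopping time and $K_\delta$ the total number of bits sent. Passes, the timing of messages and the final output are free. The design $q_t\in\mathcal Q$ is a function of the seed, earlier cells and earlier messages. Design updates therefore count as communication, which prevents the analyst from encoding outcomes in treatment assignments at no cost.

**Fixed-confidence objective.** A procedure is $\delta$-correct if it stops and outputs the optimum with probability at least $1-\delta$ under every model with a unique optimum. Write $L=\log(1/\delta)$. Unless stated otherwise, limits are taken as $\delta\downarrow0$ at a fixed $P$ with a unique optimum.

## 3 Sample Complexity under Limited Communication

### 3.1 Three Characteristic Times

Let $\mathrm{Alt}(z)$ be the total-variation closure in $\mathcal P$ of the models with a unique optimum other than $z$. We assume $\mathrm{Alt}(z^*)\ne\emptyset$. Let $\Pi(\alpha,\beta)$ denote the couplings of $\alpha$ and $\beta$. The full, split and coarsened divergences between $P_c$ and $Q_c$ are
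$$D_{\rm F}=\mathrm{KL}(P_c\|Q_c),\qquad D_{\rm S}=\inf_{R\in\Pi(P_c^X,P_c^Y)}\mathrm{KL}(R\|Q_c),\qquad D_{\rm C}=\mathrm{KL}(P_c^Y\|Q_c^Y).$$
The middle quantity is Han's zero-rate exponent. For $\bullet\in\{\rm F,S,C\}$, define
$$I_\bullet(q)=\inf_{Q\in\mathrm{Alt}(z^*)}\sum_cw_c(q)D_\bullet(P_c,Q_c),\qquad T_\bullet^*=\Big[\sup_{q\in\mathcal Q}I_\bullet(q)\Big]^{-1},$$
with $0\cdot\infty=0$. Taking $R=P_c$ and using data processing gives $T_{\rm F}^*\le T_{\rm S}^*\le T_{\rm C}^*$. When the divergences are finite, $I_\bullet$ is an infimum of linear functions, so it attains its supremum.

For the Gaussian RKHS model, Anonymous (2026, Section 3) proves that
$$I_{\rm F}(q)=\min_{z\ne z^*}\frac{\Delta_z^2}{2\Gamma_q(d_z)},\qquad \Gamma_q(d)=\sum_{c:d_c\ne0}\frac{d_c^2\sigma_c^2}{w_c(q)},\tag{1}$$
with a least-favorable alternative that shifts $\theta$ and keeps $r$. The same section proves $\liminf\mathbb E_P\tau_\delta/L\ge T_{\rm F}^*$ for all $\delta$-correct procedures, and the corresponding bound with $T_{\rm C}^*$ for those that observe only cells and outcomes. It constructs instances where these bounds differ. In fact, they always do.

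**Proposition 1 (Zero bits are insufficient).** *In the Gaussian RKHS model, suppose each cell's prognostic class contains a function that is not almost surely zero. Then $T_{\rm C}^*>T_{\rm F}^*$ at every instance, including those with $r=0$.*

Appendix A contains the proof. When $r=0$, the covariates predict nothing. They help because they exclude alternatives under which imbalance could explain the data.

### 3.2 Lower Bound for the Split Experiment

We use the following substitute for positivity on a finite alphabet.

**Condition A.** For every $Q\in\mathcal P$ and cell $c$, the product $P_c^\times=P_c^X\otimes P_c^Y$ satisfies $P_c^\times\ll Q_c$ and $\int(dP_c^\times/dQ_c)^\gamma\,dP_c^\times<\infty$ for some $\gamma>0$.

In the Gaussian RKHS model and the models of Theorems 4 and 5, this density is at most $Ce^{C|y|}$ and $|Y|$ has a finite exponential moment. Condition A therefore holds in each.

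**Theorem 1 (Sublinear-communication lower bound).** *Under Condition A, any family of $\delta$-correct split procedures with $\mathbb E_PK_\delta=o(L)$ satisfies*
$$\mathbb P_P(\tau_\delta\le TL)\to0\qquad\text{for every }T<T_{\rm S}^*.$$
*In particular, $\liminf\mathbb E_P\tau_\delta/L\ge T_{\rm S}^*$. The statement also holds along any sequence $\delta\downarrow0$.*

A transcript reveals only that the covariates lie in one set and the outcomes in another. If the transcript is short, both sets are typically large, and their product cannot be much less likely under an alternative than $D_{\rm S}$ predicts. Appendix B proves this and accounts for adaptive sampling.

To evaluate $D_{\rm S}$, we repeatedly use the variational inequality
$$\mathrm{KL}(R\|Q)\ge\mathbb E_R\psi-\log\mathbb E_Qe^\psi.\tag{2}$$
If $\psi(x,y)$ is a function of $x$ plus a function of $y$, its mean is the same under every coupling. For a Gaussian RKHS alternative $(\theta',r')$, the function $\psi=s\{y-\theta_c'-r_c'(x)\}$ has this form. Optimizing over $s$ gives
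$$D_{\rm S}(P_c,Q_c)\ge\frac{(\theta_c-\theta_c')^2}{2\sigma_c^2}.$$
The right side is the full divergence to $(\theta',r)$. Hence $T_{\rm S}^*=T_{\rm F}^*$ in this model.

## 4 Adaptive Procedures

Both procedures below choose a design from a pilot and verify a candidate on fresh data, in the tradition of Kiefer & Sacks (1963).

### 4.1 One Bit in the Gaussian RKHS Model

Assume $L\ge2$, since larger error levels can use the procedure for $L=2$. Put $\epsilon=L^{-1/4}$. Let $\mathcal C$ be the set of cells on which some two allocations differ. Write $T(\vartheta)$ for the characteristic time obtained from Eq. (1) with mean vector $\vartheta$. Counts $N_c$ and averages $\bar Y_c,\bar\phi_c$ always refer to the current stage or block.

**Pilot.** Run $\lceil L^{3/4}\rceil$ rounds with $q^0$. The analyst announces the vector $\tilde\theta$ of cell averages, clipped to $[-L,L]$ and rounded to the nearest multiple of $\epsilon$, using zero for empty cells. If $\tilde\theta$ has no unique optimum or $T(\tilde\theta)>L$, go to the fallback. Otherwise let $\tilde z$ be its optimum and $\tilde q$ any of its optimal designs.

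**Balance report and stopping.** Run $n=\lceil(1+L^{-1/8})T(\tilde\theta)L\rceil$ rounds with $\tilde q$. The custodian sends one bit stating whether
$$N_c\ge1\quad\text{and}\quad\|\bar\phi_c\|\le\epsilon\qquad\text{for all }c\in\mathcal C.\tag{3}$$
The analyst outputs $\tilde z$ if Eq. (3) holds and every $d=\tilde z-z$ with $z\ne\tilde z$ satisfies
$$d^\top\bar Y>\epsilon\sum_{c\in\mathcal C}|d_c|B_c+\Big(2L\sum_{c\in\mathcal C}\frac{d_c^2\sigma_c^2}{N_c}\Big)^{1/2}.\tag{4}$$
Otherwise, go to the fallback.

**Fallback.** For $j=1,2,\dots$, run a block of $2^j$ rounds with $q^0$. Output $z$ once a block samples every cell in $\mathcal C$ and every $d=z-z'$ with $z'\ne z$ satisfies
$$d^\top\bar Y>\Big(2\{L+\log(2^{j+1}J)\}\sum_{c\in\mathcal C}\frac{d_c^2(\sigma_c^2+B_c^2\kappa_c^2)}{N_c}\Big)^{1/2}.$$

**Theorem 2 (One bit attains the full-covariate benchmark).** *In the Gaussian RKHS model, this procedure is $\delta$-correct. On every sample path the custodian sends at most one bit and the analyst sends $O(\log L)$ bits. At every instance with a unique optimal allocation,*
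$$\frac{\mathbb E_P\tau_\delta}{T_{\rm F}^*\log(1/\delta)}\to1.$$

The proof is in Appendix C.1 and does not require a unique optimal design. Balance criteria and RKHS imbalance are established design tools (Morgan & Rubin, 2012; Kallus, 2018), and adding a worst-case bias to a threshold is also familiar (Armstrong & Kolesár, 2021). They lose nothing at first order here because of a difference in scale. An incorrect output must have exponentially small probability, whereas a failed balance report only causes delay and needs probability $o(1)$. Thus the tolerance can vanish, and Eq. (4) can compare unadjusted means using only the residual variances.

### 4.2 General Models

**Condition B.** The class $\mathcal P$ is compact in total variation, and the cell means are continuous on it.

Fix sequences of continuous functions $f_i:\mathcal X\to[0,1]$ and $g_i:\mathbb R\to[0,1]$ whose integrals determine probability laws. An attempt at level $\ell$ uses a slowly growing integer $k=k(\ell)\ge2$.

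**Pilot.** Run $\lceil\sqrt\ell\rceil$ rounds with $q^0$. In each cell, the parties announce the averages of $f_1,\dots,f_k$ and $g_1,\dots,g_k$, rounded to the nearest multiple of $1/k$, using zero for empty cells. Let $\mathcal K_c$ contain the laws of $(X,Y)$ whose corresponding means are within $2/k$ of the announcements. Choose $(z,q)$ to maximize, within $1/k$,
$$\hat I=\min\Big\{k,\ \inf_{Q\in\mathrm{Alt}(z)}\sum_cw_c(q)\inf_{R\in\mathcal K_c}\mathrm{KL}(R\|Q_c)\Big\}.$$
The attempt fails if $\hat I<1/k$.

**Verification.** Run $\lceil(1-1/k)^{-2}\ell/\hat I\rceil$ rounds with design $(1-1/k)q+q^0/k$. Output $z$ if, in every cell, $N_c\ge\max\{1,w_c(q)\ell/\hat I\}$ and the empirical law belongs to $\mathcal K_c$. The custodian's part of this check takes one bit.

**Complete procedure.** Make independent attempts at levels $\ell_j=L+j\log2$, $j\ge1$, until one produces an output.

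**Theorem 3 (Attainability of the split benchmark).** *Assume Condition B and prescribe any budget $b(\delta)\to\infty$. For a suitable $k(\cdot)$, the procedure is $\delta$-correct and, at every instance with a unique optimum,*
$$\limsup\mathbb E_P\tau_\delta/L\le T_{\rm S}^*,\qquad \mathbb E_PK_\delta\le b(\delta)\ \text{ for all sufficiently small }\delta.$$
*If $\mathcal X$ is finite, a variant attains $\limsup\mathbb E_P\tau_\delta/L\le T_{\rm F}^*$ with $\mathbb E_PK_\delta=O(L)$.*

Appendix C.2 contains the proof. Applying Theorem 1 along subsequences gives a gap in the possible communication requirements.

**Corollary 1 (Communication dichotomy).** *Assume Conditions A and B and finite $\mathcal X$. If $T_{\rm S}^*=T_{\rm F}^*$, any diverging budget suffices to attain $T_{\rm F}^*$. Otherwise $\Theta(L)$ expected bits are necessary and sufficient.*

## 5 Beyond the Gaussian RKHS Model

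Anonymous (2026) proposes extensions to non-Gaussian outcomes, unknown variances and an unknown covariate law. We show that each can make linear communication necessary. Theorems 4 and 5 concern two allocations with difference $d=z^*-z$ and gap $\Delta=d^\top\theta$. In both, $\mathcal X$ is finite and each covariate value has positive probability in its group. Proofs are in Appendix D.

### 5.1 Outcome Families and Unknown Variances

Let $(F_\mu)$ be a nondegenerate natural exponential family, indexed by its mean, with variance function $V$. Suppose the covariate law is known and $Y\mid X=x\sim F_{\mu_c(x)}$ in cell $c$. The unknown values $\mu_c(x)$ range freely over a compact interval $\mathcal M$ inside the open mean domain.

**Theorem 4 (Outcome families with no loss).** *Let $\mu^0$ have entries in the interior of $\mathcal M$ and make the two allocations tie. The following hold at all instances sufficiently close to $\mu^0$ with $\Delta>0$.*

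*(a) If $V$ is affine, then $T_{\rm S}^*=T_{\rm F}^*$.*

*(b) If $V'(\mu_c^0(x))$ varies with $x$ in some cell with $d_c\ne0$, then $T_{\rm S}^*>T_{\rm F}^*$.*

The families with affine $V$ are the fixed-variance Gaussian families and the affine images of the Poisson family (Morris, 1982). For any other family, analyticity makes $V'$ nonconstant on $\mathcal M$. Case (b) then occurs whenever a group entering the comparison has two covariate values, because any array that does not depend on the treatment produces a tie.

For some models, all of the gain is lost.

**Proposition 2 (Complete loss).** *Suppose the covariate law is known and $\mathcal P$ is closed under replacing every $Q_c$ by $Q_c^X\otimes Q_c^Y$. Then $T_{\rm S}^*=T_{\rm C}^*$ at every instance, for any allocation set.*

This covers the Bernoulli case of the model above. It also covers $Y=\theta_c+\beta_cX+\sigma_c\varepsilon$ with independent standard normal $X$ and $\varepsilon$, when $\theta_c$, $\beta_c$ and $\sigma_c>0$ are all unknown. Condition A holds there because the log density ratios are quadratic. After optimizing the alternative's slope and variance, a mean shift $h$ costs $\frac12\log(1+h^2/\sigma_c^2)$ with full data and only $\frac12\log\{1+h^2/(\sigma_c^2+\beta_c^2)\}$ with coarsened data.

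### 5.2 Unknown Covariate Law

Let outcomes be conditionally Gaussian with known variances. The within-group covariate laws $\pi=(\pi_m)$ and conditional means $\mu=(\mu_c)$ are unknown and range over a compact set $\Theta$ on which every $\pi_m$ has full support.

Fix $\pi$, functions $r_c$ centered under $\pi$, and $\theta^0$ with $d^\top\theta^0=0$. Call $r'$ a *rearrangement* of $r$, written $r'\sim r$, if $r_c'(X)$ and $r_c(X)$ have the same law under $\pi_m$ in every cell. Define
$$\Gamma^*=\min_{q\in\mathcal Q}\Gamma_q(d),\qquad H(r)=\sum_m\frac1{p_m}\operatorname{Var}_{\pi_m}\Big(\sum_ad_{m,a}r_{m,a}(X)\Big).$$

**Theorem 5 (Small-gap cost of separation).** *Suppose $(\pi,\theta^0+r')$ is interior to $\Theta$ for every $r'\sim r$. Along the instances $(\pi,\theta+r)$ with $\theta\to\theta^0$ and $\Delta>0$,*
$$\Delta^2T_{\rm F}^*\to2\{\Gamma^*+H(r)\},\qquad \Delta^2T_{\rm S}^*\to2\Big\{\Gamma^*+\max_{r'\sim r}H(r')\Big\}.$$

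The first limit has the form of the efficiency bound of Hahn (1998), which charges for the actual heterogeneity of treatment effects. The second charges for the largest heterogeneity consistent with the separate records. With two treatments and uniform covariates, the maximum pairs high values of one prognostic function with low values of the other. If distinct subsets of each group have distinct probabilities, $r$ is its only rearrangement and the limits agree. Worst-case couplings also arise in testing with hidden pairing (Hang et al., 2026).

The experimental example of Anonymous (2026) is an extreme case. It has two equal groups, $d=(-1,1,1,-1)/2$, $\theta=(0,\Delta,\Delta,0)$ and treatment probabilities in $[0.1,0.9]$. The outcome is $Y=\theta_c+\nu U+\varepsilon$, where $U$ is uniform on $\{-1,1\}$ and $\varepsilon$ is standard normal.

**Corollary 2.** *Treat the law of $U$ in this example as unknown, with $\Theta$ as in Theorem 5. As $\Delta\downarrow0$,*
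$$T_{\rm F}^*\sim\frac8{\Delta^2},\qquad T_{\rm S}^*\sim T_{\rm C}^*\sim\frac{8(1+\nu^2)}{\Delta^2}.$$

With a known law, Theorem 2 attains $8/\Delta^2$ using one bit from the custodian. In this limit, losing that knowledge costs nothing with full data and a factor $1+\nu^2$ with sublinear communication.

## 6 Conclusion

In the Gaussian RKHS model, a one-bit balance report delivers the entire first-order benefit of prognostic covariates. The benchmark $T_{\rm F}^*$ can therefore be attained without estimating a prognostic function or linking records. Under Conditions A and B, $T_{\rm S}^*$ is the exact benchmark for sublinear communication in general models, and it can be as large as $T_{\rm C}^*$.

**Limitations and future work.** Our results are first order in $\log(1/\delta)$. They do not imply that a balance report matches regression adjustment at moderate confidence. Theorems 4 and 5 concern two nearly tied allocations and finite covariates. We have not determined the tradeoff between samples and bits when the budget is a fixed multiple of $L$.

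## REFERENCES

R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Transactions on Information Theory*, 32(4), 1986.

Anonymous. Fixed-confidence identification of capacity-constrained treatment allocations with prognostic covariates. Submission to ICLR 2027, 2026.

T. B. Armstrong and M. Kolesár. Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica*, 89(3), 2021.

B. M. Cho and N. Kallus. Exploration in the limit. arXiv:2601.00084, 2026.

I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12(3), 1984.

R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. In *Conference on Learning Theory*, 2016.

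J. Hahn. On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66(2), 1998.

T. S. Han. Hypothesis testing with multiterminal data compression. *IEEE Transactions on Information Theory*, 33(6), 1987.

D. Hang, Y. Tang, R. Wang, and X. Wang. Two-sample testing with hidden pairing: calibration and detection. arXiv:2612.23593, 2026.

N. Kallus. Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society B*, 80(1), 2018.

M. Kato and K. Ariu. The role of contextual information in best arm identification. *Journal of Machine Learning Research*, 27(51), 2026.

G. Katz, P. Piantanida, and M. Debbah. Collaborative distributed hypothesis testing. arXiv:1604.01292, 2016.

J. Kiefer and J. Sacks. Asymptotically optimum sequential inference and design. *Annals of Mathematical Statistics*, 34(3), 1963.

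K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3), 1986.

K. L. Morgan and D. B. Rubin. Rerandomization to improve covariate balance in experiments. *Annals of Statistics*, 40(2), 2012.

C. N. Morris. Natural exponential families with quadratic variance functions. *Annals of Statistics*, 10(1), 1982.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89(427), 1994.

S. Salehkalaibar and V. Y. F. Tan. Distributed sequential hypothesis testing with zero-rate compression. arXiv:2109.08614, 2021.

H. M. H. Shalaby and A. Papamarcou. Multiterminal detection with zero-rate data compression. *IEEE Transactions on Information Theory*, 38(2), 1992.

## A Proof of Proposition 1

*Proof.* Let $q$ maximize $I_{\rm C}$. If $I_{\rm F}(q)=0$, then $T_{\rm C}^*=\infty>T_{\rm F}^*$. Otherwise, $I_{\rm F}(q)$ is attained at some $Q=(\theta+h,r)$ with $w_ch_c\ne0$ in some cell $c$. Data processing applies in all other cells, so it suffices to make the coarsened divergence in this cell strictly smaller than $h_c^2/(2\sigma_c^2)$. Rescale so that $\sigma_c=1$.

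If $r_c$ is not almost surely zero, it is nonconstant because it is centered. The likelihood ratio $dP_c/dQ_c=\exp\{-h_c(y-\theta_c-r_c(x))+h_c^2/2\}$ is then not almost surely a function of $y$. Data processing is therefore strict.

If $r_c=0$, replace the alternative's prognostic function by $t\rho$, where $\rho$ belongs to the class and $\mathbb E\rho^2>0$. Its cell mean is unchanged. With $\xi\sim N(-h_c,1)$ independent of $X$, the coarsened divergence is
$$\frac{h_c^2}2-\mathbb E_\xi\log\mathbb E_Xe^{t\rho(X)\xi-t^2\rho(X)^2/2}.$$
Since $\rho$ is bounded and centered, the logarithm equals $\frac12t^2(\xi^2-1)\mathbb E\rho^2+O\{t^3(1+|\xi|)^3\}$ for $0\le t\le1$. The divergence is thus $\frac12h_c^2(1-t^2\mathbb E\rho^2)+O(t^3)$, which is below $h_c^2/2$ for small $t>0$. □

## B Proof of the Communication Lower Bound

### B.1 Auxiliary lemmas

**Lemma 1 (Stability of couplings).** *Assume Condition A. Fix $Q$, a cell $c$ and $\eta>0$, and put $\alpha=P_c^X$, $\beta=P_c^Y$. There is $C<\infty$ such that any laws $\alpha',\beta'$ with $\chi=\mathrm{KL}(\alpha'\|\alpha)+\mathrm{KL}(\beta'\|\beta)<\infty$ have a coupling $R'$ satisfying*
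$$\mathrm{KL}(R'\|Q_c)\le D_{\rm S}(P_c,Q_c)+\eta+C\chi.$$

*Proof.* Apply Eq. (2) with reference law $P_c^\times$ and $\psi=\gamma\log(dP_c^\times/dQ_c)$. This gives a constant $C_0$ such that, for all laws $\alpha'',\beta''$,
$$\mathrm{KL}(\alpha''\otimes\beta''\|Q_c)\le C_0\{1+\mathrm{KL}(\alpha''\|\alpha)+\mathrm{KL}(\beta''\|\beta)\}.\tag{5}$$
In particular $D_{\rm S}<\infty$. Choose $R\in\Pi(\alpha,\beta)$ with $\mathrm{KL}(R\|Q_c)\le D_{\rm S}+\eta/2$.

Suppose first that $\chi<1$. Let $f=d\alpha'/d\alpha$, $g=d\beta'/d\beta$ and $u(x,y)=\min\{f(x),1\}\min\{g(y),1\}$. The measure $uR$ has mass $1-\zeta$, and Pinsker's inequality gives $\zeta\le\sqrt\chi$. Its marginals are bounded above by $\alpha'$ and $\beta'$. Write the two remainders as $\zeta\alpha''$ and $\zeta\beta''$, and set
$$R'=uR+\zeta\,\alpha''\otimes\beta''\in\Pi(\alpha',\beta'),$$
omitting the second term if $\zeta=0$. Convexity and $u\le1$ give
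$$\mathrm{KL}(R'\|Q_c)\le\int u\log\frac{dR}{dQ_c}\,dR-(1-\zeta)\log(1-\zeta)+\zeta\,\mathrm{KL}(\alpha''\otimes\beta''\|Q_c).$$
As $\chi\to0$, the integral tends uniformly to $\mathrm{KL}(R\|Q_c)$, because the logarithm is $R$-integrable and $\int(1-u)\,dR=\zeta$. Since $\zeta\alpha''\le\alpha'$,
$$\zeta\,\mathrm{KL}(\alpha''\|\alpha)\le\zeta\log(1/\zeta)+\int f\log_+f\,d\alpha\le\zeta\log(1/\zeta)+\chi+\sqrt\chi.$$
The last step uses $-f\log f\le1-f$ for $f\le1$ and Pinsker's inequality. The same bound holds for $\beta''$. By Eq. (5), the remaining terms vanish uniformly as $\chi\to0$.

Hence $\mathrm{KL}(R'\|Q_c)\le D_{\rm S}+\eta$ whenever $\chi\le\chi_0$, for some $\chi_0\in(0,1)$. For $\chi>\chi_0$, use $R'=\alpha'\otimes\beta'$ and Eq. (5), with $C=C_0(1+1/\chi_0)$. □

For a cell sequence $\mathbf c=(c_1,\dots,c_t)$, write $P_{\mathbf c}=\bigotimes_iP_{c_i}$. The next proof uses the sequential coupling method of Marton (1986).

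**Lemma 2 (Probability of a rectangle).** *Assume Condition A and fix $Q$ and $\eta>0$. There is $C<\infty$ such that, for all $\mathbf c$ and measurable $\mathsf A\subset\mathcal X^t$, $\mathsf B\subset\mathbb R^t$ with $P_{\mathbf c}(\mathsf A\times\mathsf B)\ge e^{-u}$,*
$$-\log Q_{\mathbf c}(\mathsf A\times\mathsf B)\le\sum_{i\le t}D_{\rm S}(P_{c_i},Q_{c_i})+\eta t+Cu.$$

*Proof.* Let $\bar\alpha$ be $\bigotimes_iP_{c_i}^X$ conditioned on $\mathsf A$, and let $\bar\beta$ be $\bigotimes_iP_{c_i}^Y$ conditioned on $\mathsf B$. Each has divergence at most $u$ from its unconditioned law.

Construct a law $\bar R$ one coordinate at a time. Given the past, couple $\bar\alpha(dx_i\mid x_{<i})$ and $\bar\beta(dy_i\mid y_{<i})$ by Lemma 1. That construction is explicit in the conditional densities, so it is measurable in the past. The two marginals of $\bar R$ are $\bar\alpha$ and $\bar\beta$, and hence $\bar R(\mathsf A\times\mathsf B)=1$.

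Data processing gives $-\log Q_{\mathbf c}(\mathsf A\times\mathsf B)\le\mathrm{KL}(\bar R\|Q_{\mathbf c})$. Expand the right side by the chain rule and apply Lemma 1 to each term. By the chain rules for $\bar\alpha$ and $\bar\beta$, the expected values of $\chi$ sum to at most $2u$. □

### B.2 Proof of Theorem 1

*Proof.* Put $I^*=1/T_{\rm S}^*$. Fix $0<T<T_{\rm S}^*$, choose $\eta>0$ with $T(I^*+2\eta)<1$, and let $n=\lfloor TL\rfloor$. The divergences are finite and $\mathcal Q$ is compact. Thus there is a finite set $\mathcal F\subset\mathrm{Alt}(z^*)$ with
$$\min_{Q\in\mathcal F}\sum_cw_c(q)D_{\rm S}(P_c,Q_c)<I^*+\eta\qquad\text{for all }q\in\mathcal Q.\tag{6}$$
Every $Q\in\mathcal F$ satisfies $\mathbb P_Q(\tau_\delta\le n,\hat z=z^*)\le\delta$. Indeed, this holds for models with a different unique optimum, and probabilities over $n$ rounds are continuous in total variation.

By Markov's inequality, some deterministic integer $k=o(L)$ satisfies $\mathbb P_P(K_\delta>k)\to0$. A transcript $\mathsf m$ lists the round, sender and value of each bit, followed by the stopping time and output. The number of transcripts with at most $k$ bits and $n$ rounds is at most
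$$W=nJ4^k\binom{n+k}{k}=e^{o(L)}.$$

Fix the seed, a transcript $\mathsf m$ with stopping time $t$, and $\mathbf c$ of length $t$. Each party's actions depend only on public information and its own observations. The observations consistent with $\mathsf m$ therefore form a rectangle $\mathsf A\times\mathsf B$. Under any model $Q$, the conditional probability of $(\mathbf c,\mathsf m)$ given the seed is
$$\Big\{\prod_{i\le t}w_{c_i}(q_i)\Big\}\,Q_{\mathbf c}(\mathsf A\times\mathsf B).\tag{7}$$
The first factor does not depend on $Q$. For fixed $\mathsf m$ it sums to one over $\mathbf c$, since $q_i$ then depends only on $c_{<i}$ (set $q_i=q^0$ on impossible histories). Consequently, the records with at most $k$ bits and $n$ rounds for which $P_{\mathbf c}(\mathsf A\times\mathsf B)<1/(LW)$ have total $P$-probability at most $1/L$.

Let $\mathcal E$ be the event that $\tau_\delta\le n$, $\hat z=z^*$, $K_\delta\le k$, the realized rectangle has $P_{\mathbf c}$-probability at least $1/(LW)$, and
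$$\Big|\sum_{i\le\tau_\delta}\{\mathbf 1(C_i=c)-w_c(q_i)\}\Big|\le n^{2/3}\qquad\text{for every }c.$$
By the preceding bounds and Doob's inequality, $\mathbb P_P(\mathcal E)\ge\mathbb P_P(\tau_\delta\le n)-o(1)$. This event is determined by the seed, $\mathbf c$ and $\mathsf m$.

On $\mathcal E$, apply Eq. (6) to the average design, which lies in $\mathcal Q$. Lemma 2 with $u=\log(LW)=o(L)$ then gives, uniformly over these records,
$$\sum_{Q\in\mathcal F}Q_{\mathbf c}(\mathsf A\times\mathsf B)\ge e^{-n(I^*+2\eta)-o(L)}.$$
Use $P_{\mathbf c}(\mathsf A\times\mathsf B)\le1$, sum Eq. (7) over the records in $\mathcal E$, and average over the seed. This yields
$$|\mathcal F|\delta\ge\sum_{Q\in\mathcal F}\mathbb P_Q(\mathcal E)\ge e^{-T(I^*+2\eta)L-o(L)}\,\mathbb P_P(\mathcal E).$$
Since $T(I^*+2\eta)<1$, we obtain $\mathbb P_P(\mathcal E)\to0$. □

## C Proofs for the Adaptive Procedures

### C.1 Proof of Theorem 2

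*Proof.* The communication bounds follow from the construction.

For correctness, condition on the pilot and on the cells and covariates of the second stage. Suppose $\tilde z\ne z^*$, and take $d=\tilde z-z^*$, so that $d^\top\theta<0$. We have
$$\bar Y_c=\theta_c+\langle v_c,\bar\phi_c\rangle+\bar\varepsilon_c.$$
Equations (3) and (4) can both hold only if the centered Gaussian variable $d^\top\bar\varepsilon$ exceeds $\sqrt{2L}$ standard deviations. This has probability at most $\delta/2$.

By Hoeffding's lemma, $Y-\theta_c$ is sub-Gaussian with variance proxy $\sigma_c^2+B_c^2\kappa_c^2$. Fallback block $j$ therefore selects a given wrong allocation with probability at most $\delta/(2^{j+1}J)$. These probabilities sum to at most $\delta/2$.

All constants below may depend on $P$. Once $2^j\ge CL$, concentration of counts and means shows that block $j$ fails to stop with probability at most $C\exp(-2^j/C)$. The fallback thus has expected length $O(L)$, and the procedure stops almost surely.

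For efficiency, the pilot satisfies $\|\tilde\theta-\theta\|_\infty\le\epsilon$ outside an event of probability $O(e^{-L^{1/4}/C})$. The second stage never exceeds $2L^2+1$ rounds, so this event contributes $o(1)$ to its expected length. On the complementary event, for large $L$, we have $\tilde z=z^*$ and all estimated gaps equal $\Delta_z\{1+O(\epsilon)\}$. Hence
$$T(\tilde\theta)=T_{\rm F}^*\{1+O(\epsilon)\},\qquad 2\Gamma_{\tilde q}(d_z)\le T(\tilde\theta)\Delta_z^2\{1+O(\epsilon)\}.\tag{8}$$
Every cell in $\mathcal C$ lies in the support of some $d_z$. Equation (8) therefore bounds its weight $w_c(\tilde q)$ below by a positive constant.

Centering gives $\mathbb E[\|\bar\phi_c\|^2\mid N_c]\le\kappa_c^2/N_c$. By the Markov and Chebyshev inequalities, with probability $1-O(L^{-1/2})$, all $c\in\mathcal C$ satisfy
$$N_c\ge(1-\epsilon)nw_c(\tilde q),\qquad\|\bar\phi_c\|\le\epsilon,\qquad|\bar Y_c-\theta_c|\le\epsilon.$$
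Then Eq. (3) holds and the left side of Eq. (4) is at least $\Delta_z-O(\epsilon)$. By Eq. (8), its right side is at most $\Delta_z(1+L^{-1/8})^{-1/2}+O(\epsilon)$. Since $\epsilon=o(L^{-1/8})$, the test passes for large $L$.

The fallback uses fresh data and is entered with probability $O(L^{-1/2})$. Thus $\mathbb E_P\tau_\delta\le T_{\rm F}^*L+O(L^{7/8})$. The matching lower bound follows from Theorem 1 and $T_{\rm S}^*\ge T_{\rm F}^*$. □

### C.2 Proof of Theorem 3

*Proof.* Choose nondecreasing $k(\ell)\to\infty$ so slowly that $k(\ell)\le2+\log(1+\ell)$, $k(\ell+1)\le k(\ell)+1$ and $k(L)^2=o(b(\delta))$.

*Error of one attempt.* Condition on the pilot and the verification cells. Under $Q$, the empirical law in a nonempty cell belongs to $\mathcal K_c$ with probability at most
$$\exp\Big\{-N_c\inf_{R\in\mathcal K_c}\mathrm{KL}(R\|Q_c)\Big\}.$$
This is the convex-set bound of Csiszár (1984). To verify it, condition the sample on this event. The resulting law has divergence from $Q_c^{\otimes N_c}$ equal to minus the log probability of the event. That divergence is at least $N_c$ times the divergence of its average marginal, which lies in $\mathcal K_c$.

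If $z$ is wrong under $Q$, then $Q\in\mathrm{Alt}(z)$. Multiplying over cells and using the count requirement bounds the error probability by $e^{-\ell}$. The errors over all attempts sum to at most $\delta$.

*Length of one attempt.* By Condition B, $\mathrm{Alt}(z^*)$ is compact and none of its members has the same outcome marginals as $P$. Pinsker's inequality gives $I_{\rm C}(q^0)>0$, so $T_{\rm S}^*<\infty$.

Outside an event of probability $O(ke^{-\sqrt\ell/(Ck^2)})$, every announcement is within $1/k$ of its true value. Call such a pilot accurate. It gives $\mathcal K_c\subset\mathcal K_c^k$, where $\mathcal K_c^k$ consists of the laws whose $2k$ means are within $3/k$ of those of $P_c$. We claim that, for each fixed $q$,
$$\liminf_{k\to\infty}\ \inf_{Q\in\mathrm{Alt}(z^*)}\sum_cw_c(q)\inf_{R\in\mathcal K_c^k}\mathrm{KL}(R\|Q_c)\ge I_{\rm S}(q).\tag{9}$$
If the left side is finite, take asymptotic minimizers $Q^k,R_c^k$ along a subsequence attaining it, with $Q^k\to Q\in\mathrm{Alt}(z^*)$. For $w_c>0$, the laws $R_c^k$ are tight, because their divergences are bounded and
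$$R_c^k(E)\le\frac{\mathrm{KL}(R_c^k\|Q_c^k)+\log2}{\log\{1/Q_c^k(E)\}}.$$
Every weak limit has the marginals of $P_c$. Joint weak lower semicontinuity of KL proves Eq. (9).

Consequently, for every $I<1/T_{\rm S}^*$, accurate pilots give $\hat I\ge I$ once $\ell$ is large. Verification never exceeds $4k\ell+1$ rounds, so inaccurate pilots contribute $o(1)$ to its expected length. An attempt thus has expected length at most $(T_{\rm S}^*+o(1))\ell$.

After an accurate pilot, each verification count has mean at least $\ell/(Ck^2)$ and at least $(1-1/k)^{-1}w_c(q)\ell/\hat I$. Binomial concentration and Hoeffding's inequality show that, with probability tending to one, the count requirements hold and all averages are within $1/k$ of their true values. The attempt then produces an output.

*Repetition.* The failure probability tends to zero with $\ell$, so the procedure stops almost surely for every $\delta$. Attempt $j$ is reached with probability at most $\rho_\delta^{j-1}$, where $\rho_\delta\to0$. Summing the expected lengths gives $(T_{\rm S}^*+o(1))L$. Attempt $j$ uses $O\{(k(L)+j)^2\}$ bits, so $\mathbb E_PK_\delta=O(k(L)^2)=o(b(\delta))$.

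Finally, for finite $\mathcal X$, let the custodian forward every covariate. Replace $f_i,g_i$ by continuous $[0,1]$-valued functions of $(x,y)$ that determine joint laws. The weak limits in the proof of Eq. (9) now equal $P_c$. The same argument gives $T_{\rm F}^*$ with $O(L)$ expected bits. □

## D Proofs for Section 5

### D.1 Proof of Theorem 4

*Proof.* Here $\mathrm{Alt}(z^*)$ consists of the models whose cell means satisfy $d^\top\theta'\le0$. On $\mathcal M$, the divergence $\mathrm{kl}(\mu,\mu')=\mathrm{KL}(F_\mu\|F_{\mu'})$ lies between positive multiples of $(\mu-\mu')^2$. Its derivative in $\mu'$ is $(\mu'-\mu)/V(\mu')$.

Near $\mu^0$, shifting a single cell with $d_c\ne0$ by $-\Delta/d_c$ is feasible and produces a tie. Therefore
$$I_{\rm F}(q)\le C\Delta^2\min_{c:d_c\ne0}w_c.\tag{10}$$
Designs for which this minimum vanishes have $I_{\rm F}=I_{\rm S}=0$. Fix any other design. All $O(\cdot)$ bounds below are uniform in this design, and minimizers are chosen to leave cells with $d_c=0$ unchanged.

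(a) Let $\Lambda_\mu(s)=\log\mathbb E_{F_\mu}e^{sY}$. In the Gaussian and affine Poisson families, this function is affine in $\mu$. For an alternative with conditional means $\mu'$ and cell means $\vartheta$, use $\psi=sy-\Lambda_{\mu_c'(x)}(s)$ in Eq. (2). This gives
$$D_{\rm S}(P_c,Q_c)\ge\sup_s\{s\theta_c-\Lambda_{\vartheta_c}(s)\}=\mathrm{kl}(\theta_c,\vartheta_c).$$
Thus $I_{\rm S}(q)$ is at least the minimum of $\sum_cw_c\mathrm{kl}(\theta_c,\vartheta_c)$ over $\vartheta_c\in\mathcal M$ with $d^\top\vartheta\le0$. By Eq. (10), a minimizer satisfies $\vartheta-\theta=O(\Delta)$.

Let $s_c=O(\Delta)$ be the exponential tilt taking $F_{\theta_c}$ to $F_{\vartheta_c}$. Apply this same tilt at every $x$ in cell $c$. The new conditional means remain in $\mathcal M$. Both the tilted mean $\Lambda_\mu'(s_c)$ and the divergence $\Lambda_\mu(s_c)-s_c\mu$ are affine in $\mu$. They therefore average to $\vartheta_c$ and $\mathrm{kl}(\theta_c,\vartheta_c)$, respectively. This proves $I_{\rm F}(q)\le I_{\rm S}(q)$.

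(b) Let $Q$, with conditional means $\mu'$, attain $I_{\rm F}(q)$. Equation (10) gives $\mu'-\mu=O(\Delta)$, so $\mu'$ is interior. In each cell with $d_c\ne0$, the Lagrange equations read
$$\mu_c(x)=\mu_c'(x)+\lambda_cV(\mu_c'(x)),\qquad\lambda_c=\lambda d_c/w_c.$$
Here $\lambda\ne0$ because $Q\ne P$, and $\lambda_c=O(\Delta)$. The log likelihood ratio $\log(dP_c/dQ_c)$ equals $s_c(x)y$ plus a function of $x$, where
$$s_c(x)=\int_{\mu_c'(x)}^{\mu_c(x)}\frac{du}{V(u)}=\lambda_c-\tfrac12\lambda_c^2V'(\mu_c'(x))+O(|\lambda_c|^3).$$
Sufficiently near $\mu^0$, the hypothesis gives a cell and two values with $s_c(x_1)\ne s_c(x_2)$.

Choose probability laws $\gamma_1,\gamma_2$ with different means by restricting the family's base measure to two bounded sets and normalizing. The signed measure $\xi=(\delta_{x_1}-\delta_{x_2})\otimes(\gamma_1-\gamma_2)$ has zero marginals and bounded density with respect to $P_c$. Hence $P_c+t\xi\in\Pi(P_c^X,P_c^Y)$ for small $|t|$, and
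$$\frac{d}{dt}\mathrm{KL}(P_c+t\xi\|Q_c)\Big|_{t=0}=\{s_c(x_1)-s_c(x_2)\}\int y\,d(\gamma_1-\gamma_2)\ne0.$$
It follows that $D_{\rm S}(P_c,Q_c)<D_{\rm F}(P_c,Q_c)$. Thus $I_{\rm S}(q)<I_{\rm F}(q)$ whenever $I_{\rm F}(q)>0$. Evaluating at a maximizer of $I_{\rm S}$ gives $\max I_{\rm S}<\max I_{\rm F}$. □

### D.2 Proof of Proposition 2

*Proof.* The map $Q\mapsto(Q_c^X\otimes Q_c^Y)_c$ preserves cell means and is continuous in total variation. It therefore maps $\mathrm{Alt}(z^*)$ into itself. Since $Q_c^X=P_c^X$, the product coupling gives
$$D_{\rm S}(P_c,Q_c^X\otimes Q_c^Y)\le\mathrm{KL}(P_c^Y\|Q_c^Y).$$
Hence $I_{\rm S}\le I_{\rm C}$, and data processing gives the reverse inequality. □

### D.3 Proofs of Theorem 5 and Corollary 2

*Proof of Theorem 5.* We first bound the information rates from above. Fix $r'\sim r$ and let $P'=(\pi,\theta+r')$. Each $P_c'$ is a coupling of the marginals of $P_c$. If $\Gamma_q(d)=\infty$, shifting an unsampled cell shows that both rates are zero. Otherwise put
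$$h_m=\sum_ad_{m,a}r_{m,a}',\qquad\lambda=\frac{\Delta}{\Gamma_q(d)+H(r')}.$$
Define $Q$ by
$$\pi_m'(x)=\pi_m(x)\Big\{1-\frac{\lambda h_m(x)}{p_m}\Big\},\qquad\mu_c'=\theta_c+r_c'-\frac{\lambda d_c\sigma_c^2}{w_c},$$
with no shift when $d_c=0$. Since $\lambda\le\Delta/\Gamma^*$ and $\lambda|d_c|\sigma_c^2/w_c\le\Delta/|d_c|$, this model is interior to $\Theta$ for $\theta$ near $\theta^0$, uniformly in $q$. Its gap is $\Delta-\lambda\Gamma_q(d)-\lambda H(r')=0$, so $Q\in\mathrm{Alt}(z^*)$. Moreover,
$$\sum_cw_c\mathrm{KL}(P_c'\|Q_c)=\frac{\lambda^2\Gamma_q(d)}2+\sum_mp_m\mathrm{KL}(\pi_m\|\pi_m')=\frac{\Delta^2}{2\{\Gamma_q(d)+H(r')\}}+O(\Delta^3).$$
This bounds $I_{\rm S}(q)$ uniformly in $q$ for every $r'\sim r$. With $r'=r$, it also bounds $I_{\rm F}(q)$.

For the reverse bounds, fix a strictly positive design $q$. Let $Q=(\pi',\mu')$ be an alternative with cell means $\theta'$. We use the augmented inverse-probability score (Robins et al., 1994),
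$$\psi_c(x,y)=\frac{d_c}{w_c}\{y-\mu_c'(x)\}+\frac1{p_m}\sum_{a'}d_{m,a'}\{\mu_{m,a'}'(x)-\theta_{m,a'}'\}.$$
It is additive in $x$ and $y$. For any couplings $R_c$ of the marginals of $P_c$,
$$\sum_cw_c\mathbb E_{R_c}\psi_c=\Delta-d^\top\theta'\ge\Delta.$$
Under $Q_c$ it has mean zero, and
$$v(Q):=\sum_cw_c\operatorname{Var}_{Q_c}\psi_c=\Gamma_q(d)+\sum_m\frac1{p_m}\operatorname{Var}_{\pi_m'}\Big(\sum_ad_{m,a}\mu_{m,a}'\Big).$$
Under $Q_c$, the score is a Gaussian variable plus an independent, uniformly bounded variable. Applying Eq. (2) to $\Delta\psi_c/v(Q)$ therefore gives, uniformly in $Q$,
$$\sum_cw_cD_{\rm S}(P_c,Q_c)\ge\frac{\Delta^2}{2v(Q)}-O(\Delta^3).\tag{11}$$

Choose alternatives within $\Delta^3$ of attaining $I_{\rm S}(q)$. Their divergences tend to zero by the first part. By compactness, data processing and Pinsker's inequality, every limit point has covariate law $\pi$ and the outcome marginals of $(\pi,\theta^0+r)$. The Gaussian characteristic function has no zeros, so its conditional means are $\theta^0+r'$ for some $r'\sim r$. Consequently,
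$$\limsup v(Q)\le\Gamma_q(d)+\max_{r'\sim r}H(r').$$
For alternatives approaching $I_{\rm F}(q)$, the joint laws converge, which forces $r'=r$. Equation (11) applies to these as well because $D_{\rm F}\ge D_{\rm S}$. Finally, mixing a minimizer of $\Gamma_q(d)$ with a small multiple of $q^0$ makes $\Gamma_q(d)$ arbitrarily close to $\Gamma^*$. Both limits follow. □

*Proof of Corollary 2.* Here $\Gamma^*=4$ and $H(r)=0$. A rearrangement can reverse the sign of $\nu U$ separately in each cell. Reversing it for one treatment in each group gives $\max_{r'\sim r}H(r')=4\nu^2$. Theorem 5 yields the limits for $T_{\rm F}^*$ and $T_{\rm S}^*$.

For $T_{\rm C}^*$, take $w_c=1/4$ and repeat the argument for Eq. (11) on the outcome marginals, with $\psi_c=d_c(y-\theta_c')/w_c$. Along approximate minimizers, the outcome variances tend to $1+\nu^2$, so $v(Q)\to4(1+\nu^2)$. Thus $\limsup\Delta^2T_{\rm C}^*\le8(1+\nu^2)$. The inequality $T_{\rm C}^*\ge T_{\rm S}^*$ completes the proof. □
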